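# Countably Many Selections Cannot Break All Ties in Dimension Two or More

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nearest-point selection turns a Hausdorff convergent sequence of compact sets into a convergent sequence of points, provided its reference point has a unique best approximation in the limit set. We ask whether this proviso can be avoided by running a fixed list of selections in parallel. In a compact metric space of covering dimension at least two, it cannot. Given countably many selections of any kind, there is one convergent sequence of sets, with connected limit, along which all of them diverge. In the cube of dimension $m+1\ge2$, the least oscillation that the best of $N$ selections can guarantee is $\sqrt m\,N^{-1/m}$ up to absolute constants, and nearest-point selections attain this order.

Both behaviors occur in dimension one. No countable list suffices on the Sierpiński carpet. On the pseudo-arc and the solenoids a countable list does suffice, although no countable list of continuous functions provides every compact set with a unique minimizer. We also construct smooth objectives on cubes whose grid approximations have convergent optimal sets but defeat a prescribed countable list of selections.

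## 1. Introduction

Let $(X,d)$ be a non-empty compact metric space, and let $\mathscr K(X)$ be the space of its non-empty closed subsets with the Hausdorff metric $D$. Following Schochetman and Smith [11], we call a sequence in $\mathscr K(X)$ an *algorithm*. A *selection* is any map $s:\mathscr K(X)\to X$ with $s(K)\in K$ for all $K$.

For continuous $f:X\to\mathbb R$, let $M_f(K)$ be the set of minimizers of $f$ on $K$. When $f=d(p,\cdot)$, we write $M_p(K)$, and $s_p$ denotes a *nearest-point selection*, meaning that $s_p(K)\in M_p(K)$. It is proved in [11] that a selection which minimizes $f$ is continuous at $K$ whenever $M_f(K)$ is a singleton. It then breaks ties convergently in every algorithm with limit $K$. The difficulty, noted there, is that a suitable $p$ or $f$ depends on the unknown limit.

The obvious remedy is to try many selections at once. In Euclidean space, the suitable points $p$ for a given $K$ form a residual set [14], so one might hope that a well-chosen sequence of reference points always contains one. Failing that, one might try other functions, or selections that minimize nothing. Call a family of selections *sufficient* if every $K\in\mathscr K(X)$ is a point of continuity of some member. When is there a countable sufficient family?

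Our main result is that there is none if $X$ has covering dimension at least two. The least size of a sufficient family is then exactly $\aleph_1$. No local regularity of $X$ is assumed. The lower bound also covers rules that depend on the iteration number, but it does not cover rules that remember earlier iterates. In cubes we determine, up to absolute constants, how well a list can do.

The closest earlier results concern one selection or finitely many. Kuratowski, Nadler, and Young [5] showed that a single continuous selection exists only if $X$ embeds in the line. Smale [13] and Vassiliev [15] bounded from below the number of continuous branches needed to choose roots of complex polynomials of a given degree. Finite sets cannot defeat a countable list, however, since a dense sequence of reference points handles every set with an isolated point. Zamfirescu [16] proved that a typical compact subset of Euclidean space has a dense set of unsuitable reference points, but these points are not prescribed in advance. Levin and Rogers [6] showed that the subcontinua of a continuum of dimension at least two form a space that is not a $C$-space, and hence not countable-dimensional. Such largeness alone does not obstruct selection, as $\mathscr K([0,1])$ shows. To our knowledge, the countable problem has not been settled before, even for the square.

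Several ideas are borrowed. Defeating countably many continuous rules by a fixed point theorem follows Miller's work on continuous degrees [8]; see also [4]. The pairwise intersecting subgraphs used below come from the graph searching theory of Seymour and Thomas [12], and the weights on them are in the spirit of Darbo [1]. Our positive result was suggested by Miller's theorem that a point with no Turing degree computes a member of every non-empty effectively closed subset of Cantor space. Its proof adapts the idea of Orevkov's fixed-point-free map [10].

Section 2 relates sufficiency to the convergence of algorithms. Section 3 proves the lower bound. Section 4 treats one-dimensional spaces, where arbitrary selections can be strictly more powerful than unique minimization. Section 5 contains the sharp bounds for cubes and the application to grid approximation.

## 2. Topological Preliminaries

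The space $\mathscr K(X)$ is compact. A *continuum* is a non-empty compact connected set. We use the following classical results; see [3] for the first two and [7] for the third.

1. If $\dim X\ge2$, there is an *essential* map $\varphi$ of $X$ into the square $Q=[0,1]^2$. This means that $\varphi$ is continuous and its restriction to $\varphi^{-1}(\partial Q)$ has no continuous extension $X\to\partial Q$.
2. A separable metric space of dimension at most $n$ embeds in $\mathbb R^{2n+1}$.
3. A lower semicontinuous map from a zero-dimensional separable metric space to the non-empty closed subsets of a complete metric space has a continuous selection.

The *oscillation* of a selection $s$ at $K$ is
$$\omega(s,K)=\inf_{\eta>0}\operatorname{diam}\{s(L):D(L,K)<\eta\}.$$
It vanishes exactly when $s$ is continuous at $K$. The best guarantee available from $N$ selections is
$$e_N(X)=\inf_{s_1,\dots,s_N}\ \sup_{K\in\mathscr K(X)}\ \min_{i\le N}\omega(s_i,K).$$

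The first lemma shows that one algorithm can exhibit countably many oscillations simultaneously.

**Lemma 2.1.** *Let $s_{i,n}:\mathscr K(X)\to X$, $i,n\ge1$, be maps such that $\sup_L d(s_{i,n}(L),L)\to0$ as $n\to\infty$, for each $i$. There are selections $\sigma_i$ with the following property. For every $K$ there is an algorithm $L_n\to K$ such that, for all $i$, the set of cluster points of $\{s_{i,n}(L_n)\}_n$ has diameter at least $\omega(\sigma_i,K)$. If $s_{i,n}=s_i$ is a selection independent of $n$, one may take $\sigma_i=s_i$.*

*Proof.* Let $\Phi_i(K)$ consist of those $x$ such that, for every $\varepsilon>0$, there are arbitrarily large $n$ and sets $L$ with $D(L,K)<\varepsilon$ and $d(s_{i,n}(L),x)<\varepsilon$. This is a non-empty subset of $K$, and $\Phi_i$ has closed graph. Choose $\sigma_i(K)\in\Phi_i(K)$. In the last case of the statement, $s_i(K)$ is such a choice. By compactness, $\omega(\sigma_i,K)\le\operatorname{diam}\Phi_i(K)$.

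Fix $K$, and let $x_{i,1},x_{i,2}$ realize the diameter of $\Phi_i(K)$. List the pairs $(i,j)$ so that each occurs infinitely often. If $(i,j)$ is the $k$th entry, choose $n_k>n_{k-1}$ and $L_{n_k}$ within $1/k$ of $K$ such that $s_{i,n_k}(L_{n_k})$ is within $1/k$ of $x_{i,j}$. Put $L_n=K$ for all other $n$. ∎

Thus a countable family is sufficient if and only if, along each convergent algorithm, at least one of its members converges.

**Lemma 2.2.** *Let $\mathscr A\subseteq\mathscr K(X)$, and let $b:\mathscr A\to X$ be continuous with $b(K)\in K$. Then some selection on $\mathscr K(X)$ is continuous at every point of $\mathscr A$.*

*Proof.* Assume $\mathscr A\ne\emptyset$. For each $L$, choose a point $(L',x)$ in the closure of the graph of $b$ which minimizes $D(L,L')$. Let $s(L)$ be a point of $L$ nearest to $x$. Since $x\in L'$, we have $d(s(L),x)\le D(L,L')$.

If $L\to K\in\mathscr A$, then $L'\to K$. Also $x\to b(K)$, because $(K,b(K))$ is the only point of the closure lying over $K$. Hence $s(L)\to b(K)=s(K)$. ∎

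Consequently, a countable sufficient family exists exactly when $\mathscr K(X)$ has a *countably continuous* selection, that is, one whose restrictions to the members of some countable cover are continuous.

From now on, fix a countable uniformly dense set $\mathscr G$ of continuous real functions on $\mathscr K(X)$.

**Lemma 2.3.** *Let $y:\mathscr A\to\mathbb R$ be bounded and continuous, where $\mathscr A\subseteq\mathscr K(X)$. If $y(K)\ne g(K)$ for all $K\in\mathscr A$ and $g\in\mathscr G$, then some selection is continuous at every point of $\mathscr A$.*

*Proof.* The sets $\{K\in\mathscr A:g(K)>y(K)\}$ are open and closed in $\mathscr A$. They form a base, because $g$ can be chosen above $\sup y$ at a given point and below $\inf y$ outside a given neighborhood. So $\mathscr A$ is zero-dimensional. Apply (3) to the map $K\mapsto K$, and then Lemma 2.2. ∎

**Corollary 2.4.** *Every $X$ has a sufficient family of size at most $\aleph_1$.*

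*Proof.* Take $\aleph_1$ distinct real constants $y$. For each $K$, one of them lies outside the countable set $\{g(K):g\in\mathscr G\}$. Apply Lemma 2.3 to each constant. ∎

This is the classical decomposition of a separable metric space into $\aleph_1$ zero-dimensional sets.

## 3. Selection Divergence Results

The idea is to construct a set that moves so as to avoid $N$ given points. At a fixed point, the set avoids local averages of the points selected from it, which forces the selections to oscillate. In a general compactum there need not be a continuous way to move a set. We therefore work in approximating graphs and allow weighted combinations of sets.

We regard a finite graph $\Gamma$ as a one-dimensional complex and write $\mathscr C(\Gamma)$ for its space of subcontinua. The *weight* of a $0$-chain is the sum of its coefficients.

**Lemma 3.1.** *Let $T\subset\mathbb R^q$, $q\ge2$, be a triangulated convex polytope with $0$ in its interior. Let $\lambda\neq0$ belong to an abelian group $\Lambda$. Suppose each vertex $u$ of the triangulation is assigned a subgraph $\Gamma_u$ of a finite graph $\Gamma$, and a $0$-chain $z_u$ in $\Gamma_u$ with coefficients in $\Lambda$ and weight $\lambda$. Suppose $z_u-z_v$ bounds in $\Gamma_u\cup\Gamma_v$ for all $u,v$.*

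*Then for every continuous $a:\mathscr C(\Gamma)\to\operatorname{int}T$ there are a closed simplex $\sigma$ of $T$ and $L\in\mathscr C(\Gamma)$ such that*
$$a(L)\in\sigma,\qquad L\subseteq\Gamma_\sigma:=\bigcup\{\Gamma_u:u\text{ a vertex of }\sigma\}.$$

*Proof.* If $H$ is a connected finite graph, then $\mathscr C(H)$ is contractible: enlarge each continuum through its closed neighborhoods in the path metric of $H$. Hence $Z_\sigma=\sigma\times\mathscr C(\Gamma_\sigma)$ has one contractible component for each component of $\Gamma_\sigma$. Also $Z_\tau\subseteq Z_\sigma$ when $\tau$ is a face of $\sigma$. Put $Z=\bigcup_\sigma Z_\sigma$.

We define a chain map $F$ from the integral simplicial chains of $T$ to the singular chains of $Z$ with coefficients in $\Lambda$, such that $F(\sigma)$ lies in $Z_\sigma$. Identifying points with singletons, let $F(u)=\{u\}\times z_u$. For an edge $\sigma$, the chain $F(\partial\sigma)$ bounds in $Z_\sigma$ by hypothesis. For a higher simplex, it is a cycle of positive dimension in $Z_\sigma$, so it bounds as well. Thus $F$ can be defined inductively.

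Let $\pi:Z\to T$ be the projection, and let $c=F(\partial[T])$, where $[T]$ is the fundamental chain. The cycle $c$ lies over $\partial T$ and bounds in $Z$. On $\partial T$, the chain maps $\pi_\#F$ and $\sigma\mapsto\lambda\sigma$ agree on vertices and carry each simplex into itself. They are therefore chain homotopic. It follows that $\pi_\#c$ represents $\lambda\ne0$ in $H_{q-1}(\mathbb R^q\setminus\{0\};\Lambda)\cong\Lambda$.

If the conclusion fails, then $h(t,L)=t-a(L)$ maps $Z$ into $\mathbb R^q\setminus\{0\}$, so $h_\#c$ bounds there. But over $\partial T$, the maps $t-r\,a(L)$, $0\le r\le1$, form a non-vanishing homotopy from $\pi$ to $h$. This is a contradiction. ∎

Embed $X$ isometrically in a normed space $E$ of dimension at least two. Say that numbers $\delta_1,\dots,\delta_N\ge0$ *can be evaded* if, for every $\eta>0$, the following exist:

- a finite graph $\Gamma$ and points $x_v\in X$ indexed by its vertices, with $\|x_v-x_w\|\le\eta$ for adjacent $v,w$;
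- a non-zero element $\lambda$ of an abelian group;
- for each $t\in E^N$, a subgraph $\Gamma_t$ carrying a $0$-chain $z_t$ of weight $\lambda$.

They are required to satisfy:

(a) $\|x_v-t_i\|\ge\delta_i$ for every vertex $v$ of $\Gamma_t$ and every $i\le N$;

(b) $z_t-z_u$ bounds in $\Gamma_t\cup\Gamma_u$ for all $t,u$.

If the $\Gamma_t$ are connected and pairwise intersect, then (b) holds with $z_t$ any single vertex and $\lambda=1\in\mathbb Z$.

**Lemma 3.2.** *Suppose $\delta_1,\dots,\delta_N$ can be evaded for every $N$. Then for any selections $s_1,s_2,\dots$ there is a continuum $K\subseteq X$ with $\omega(s_i,K)\ge\delta_i$ for all $i$.*

*Proof.* Fix $N$, and take the data above for $\eta=1/N$. Give the edges of $\Gamma$ length one, and extend $v\mapsto x_v$ affinely along edges to $g:\Gamma\to E$. For $L\in\mathscr C(\Gamma)$, let
$$\widehat L=\{x_v:v\text{ is within path distance }1/2\text{ of }L\}\in\mathscr K(X).$$
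Then $D(\widehat L,g(L))\le\eta/2$.

For each component of $\Gamma$, cover its space of subcontinua by finitely many open Hausdorff balls of radius one. Let $L_j$ be the centers of all these balls, and let $\rho_j$ be a subordinate partition of unity. Define $a=(a_1,\dots,a_N)$ by
$$a_i(L)=\sum_j\rho_j(L)\,s_i(\widehat L_j).$$
The range of $a$ is bounded and lies in a finite-dimensional subspace of $E^N$, which we take to have dimension at least two. In that subspace choose a polytope $T$ whose interior contains $0$ and the range. Triangulate it with mesh at most $\eta$ in the maximum norm of $E^N$. Lemma 3.1 gives $\sigma$ and $L$.

Let $J=\{j:\rho_j(L)>0\}$. For $j\in J$ we have $D(\widehat L_j,g(L))\le3\eta/2$. Hence $s_i(\widehat L_j)$ is within $2\eta$ of some $x_v$ with $v\in\Gamma_\sigma$. This $v$ lies in $\Gamma_u$ for a vertex $u$ of $\sigma$, and $\|u_i-a_i(L)\|\le\eta$. By (a),
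$$\|s_i(\widehat L_j)-a_i(L)\|\ge\delta_i-3\eta,\qquad i\le N,\ j\in J.$$
Since $a_i(L)$ is a convex combination of these selected points,
$$\operatorname{diam}\{s_i(\widehat L_j):j\in J\}\ge\delta_i-3\eta,\qquad i\le N.$$

Put $K_N=\widehat L$. The sets $\widehat L_j$, $j\in J$, lie within $2/N$ of $K_N$, and $K_N$ lies within $1/N$ of the connected set $g(L)$. Any subsequential limit $K$ of $\{K_N\}$ is therefore a continuum with the required oscillations. ∎

We can now prove the main result.

**Theorem 3.3.** *Let $X$ be a compact metric space with $\dim X\ge2$. There are positive numbers $\delta_1,\delta_2,\dots$, depending only on $X$, such that for any selections $s_1,s_2,\dots$ some continuum $K\subseteq X$ satisfies*
$$\omega(s_i,K)\ge\delta_i\qquad\text{for all }i.$$

*Proof.* Let $\varphi:X\to Q$ be essential. Choose $\delta_i>0$ so that sets of diameter at most $2\delta_i$ have images of diameter at most $2^{-i-1}$. Fix $N$ and $\eta$. We construct the data required by Lemma 3.2.

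*The graph.* Divide $Q$ into $n^2$ equal squares, where $n>8N$, and cut each along a diagonal. Take a finite cover of $X$ by non-empty open sets $U$ of diameter at most $\eta/2$, such that each $\varphi(U)$ lies in the open star of a vertex $\psi(U)$ of this triangulation. Let $P$ be the nerve of the cover. Then $\psi$ defines a simplicial map $P\to Q$. Let $\Gamma$ be the $1$-skeleton of $P$, and choose $x_U\in U$.

*The weights.* Put $P_0=\psi^{-1}(\partial Q)$ and $A=\varphi^{-1}(\partial Q)$. Let $\kappa:X\to P$ be the map given by a subordinate partition of unity. The point $\psi\kappa(x)$ lies in the smallest closed simplex containing $\varphi(x)$. Hence $\kappa(A)\subseteq P_0$, and $\psi\kappa|_A$ is homotopic to $\varphi|_A$ within $\partial Q$. By Borsuk's homotopy extension theorem and the essentiality of $\varphi$, the map $\psi|_{P_0}$ has no extension $P\to\partial Q$.

Homotopy classes of maps from a polyhedron to the circle correspond to classes in $H^1(\,\cdot\,;\mathbb Z)$. The exact sequence of $(P,P_0)$ therefore shows that $\psi$ pulls the generator of $H^2(Q,\partial Q;\mathbb Z)$ back to a non-zero class in $H^2(P,P_0;\mathbb Z)$.

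Homomorphisms into $\mathbb Q/\mathbb Z$ separate the points of any abelian group. So there is a homomorphism from the relative simplicial $2$-cochains to $\mathbb Q/\mathbb Z$ which vanishes on coboundaries but not on this class. Equivalently, there is a relative $2$-cycle $z$ of $(P,P_0)$, with coefficients in $\mathbb Q/\mathbb Z$, such that
$$\psi_\#z=\lambda\sum_\tau\tau,\qquad\lambda\ne0.$$
Here $\tau$ runs over the triangles of $Q$, oriented counterclockwise.

Orient each triangle $\sigma$ of $P$ which maps onto some $\tau$ compatibly with $\tau$, and choose one of its vertices $v_\sigma$. The chain
$$z_\tau=\sum_{\psi(\sigma)=\tau}z(\sigma)\,v_\sigma$$
has weight $\lambda$. We claim that if $\tau$ and $\tau'$ share an edge $e$, then $z_\tau-z_{\tau'}$ bounds in the $1$-skeleton of $\psi^{-1}(\tau\cup\tau')$.

Let $R$ be a component of that preimage, and let $z^R$ be the part of $z$ on triangles of $R$. An edge of $R$ mapping onto $e$ is not in $P_0$. Every triangle of $P$ containing such an edge maps onto $e$, $\tau$, or $\tau'$, and so belongs to $R$. Hence $\partial z^R$ has coefficient zero on all these edges, and $\partial\psi_\#z^R$ has coefficient zero on $e$. Thus $\tau$ and $\tau'$ have the same coefficient in $\psi_\#z^R$. In other words, $z_\tau$ and $z_{\tau'}$ give the same weight to each component $R$, which proves the claim.

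*The subgraphs.* Given $t\in E^N$, let
$$S_i=\varphi(\{x\in X:\|x-t_i\|<\delta_i\}).$$
Call a row of squares blocked if it meets some $S_i$ after being widened by $1/n$ on each side. At most $\sum_{i\le N}(n2^{-i-1}+4)<n$ rows are blocked. The same holds for columns. Let $\Omega_t$ be the union of an unblocked row and an unblocked column. Let $\Gamma_t$ be the $1$-skeleton of $\psi^{-1}(\Omega_t)$, and set $z_t=z_\tau$ for some triangle $\tau\subseteq\Omega_t$.

If $U$ is a vertex of $\Gamma_t$, then each coordinate of $\varphi(x_U)$ is within $1/n$ of that of $\psi(U)\in\Omega_t$. So $\varphi(x_U)$ lies in no $S_i$, which gives (a). By the claim, all $z_\tau$ with $\tau\subseteq\Omega_t$ are homologous in $\Gamma_t$. Any two crosses $\Omega_t,\Omega_u$ share a square, which gives (b). ∎

**Corollary 3.4.** *Suppose $\dim X\ge2$.*

(i) *The least size of a sufficient family is $\aleph_1$.*

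(ii) *For any selections $s_{i,n}$, there is an algorithm $\{A_n\}$ converging to a continuum such that, for every $i$, the sequence $\{s_{i,n}(A_n)\}_n$ has two cluster points at distance at least $\delta_i$.*

*Proof.* Combine Theorem 3.3 with Corollary 2.4 for (i), and with Lemma 2.1 for (ii). ∎

**Example 3.5.** Let $C$ be the middle-thirds Cantor set and $I=[0,1]$. The conclusion of Theorem 3.3 also holds for the one-dimensional space
$$X=(C\times I)\cup(I\times C),$$
with $\delta_i=3^{-i-2}$.

Given $N$ and $\eta$, take $n>N$ with $3^{-n}\le\eta$. Let $\Gamma$ consist of the horizontal and vertical unit segments placed at the $2^n$ left endpoints of the stage-$n$ intervals of $C$, subdivided into edges of length $3^{-n}$. Either projection of a disk of radius $\delta_i$ meets at most one interval of stage $i+1$. The disk therefore meets at most a fraction $2^{-i-1}$ of the segments in each direction. So some horizontal segment and some vertical segment miss all $N$ disks. Take their union as $\Gamma_t$. These subgraphs are connected and pairwise intersect, and Lemma 3.2 applies.

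A sufficient family restricts to a sufficient family on any closed subspace. Hence the Sierpiński carpet and the Menger curve, which contain this $X$, have no countable sufficient family.

## 4. Selection Convergence Results in Dimension One

In contrast, each of the two pieces in Example 3.5 does have a countable sufficient family. This follows from a general principle, which converts approximate tie-breaking by lists of bounded length into exact tie-breaking by a countable list.

**Theorem 4.1.** *If $e_k(X)=0$ for some finite $k$, then $X$ has a countable sufficient family.*

*Proof.* By Theorem 3.3, $\dim X\le1$. The hypothesis and conclusion are invariant under homeomorphisms, so we may assume that $X$ lies in the closed unit ball $B$ of $\mathbb R^3$.

*Approximate selections.* Fix $n$, and choose $s_1,\dots,s_k$ with $\min_j\omega(s_j,K)<1/n$ for all $K$. By the Lebesgue number lemma, there is $\eta>0$ such that each $\eta$-ball in $\mathscr K(X)$ has an image of diameter less than $1/n$ under some $s_j$. Take a partition of unity $\rho_l$ subordinate to finitely many $\eta$-balls with centers $K_l$, and put
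$$a^n_j(K)=\sum_l\rho_l(K)s_j(K_l).$$
Then $a^n=(a^n_1,\dots,a^n_k):\mathscr K(X)\to B^k$ is continuous. For each $K$, some $a^n_j(K)$ lies within $1/n$ of $s_j(K)\in K$.

*A map without fixed points.* Let $V=(\mathbb R^3)^{2k}$, with norm $\|u\|=\max_j|u_j|$, and put $\Delta(u,K)=\min_jd(u_j,K)$. Define $\gamma:\mathscr K(X)\times[1,\infty)\to V$ by
$$\gamma(K,n)=(a^n(K),a^n(K)),\qquad\gamma(K,n+\tfrac12)=(a^{n+1}(K),a^n(K)),$$
and by linear interpolation in between. Only one half of the tuple moves at a time, so
$$\Delta(\gamma(K,\tau),K)\le1/\lfloor\tau\rfloor<2/\tau.$$
Whenever $\Delta(u,K)>0$, set
$$\Theta(u,K)=\gamma\bigl(K,\,1+2/\Delta(u,K)\bigr).$$
This map is continuous and $\|\Theta\|\le1$. Since $\Delta(\Theta(u,K),K)<\Delta(u,K)$, we have $\Theta(u,K)\ne u$.

*Diagonalization.* Enumerate as $h_1,h_2,\dots$ all maps $\mathscr K(X)\to V$ whose $6k$ real coordinates belong to $\mathscr G$. Start with $W_0=\mathscr K(X)$, $y_0=0$, and $r_1=1$. Given continuous $y_{n-1}$ and $r_n>0$ on $W_{n-1}$, put
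$$u_n=\frac{h_n-y_{n-1}}{r_n},\qquad W_n=\{K\in W_{n-1}:\Delta(u_n(K),K)>0\}.$$
On $W_n$ define
$$y_n(K)=y_{n-1}(K)+r_n(K)\,\Theta(u_n(K),K),\qquad r_{n+1}=\tfrac14\min\{r_n,\|y_n-h_n\|\}.$$
Since $y_n-h_n=r_n(\Theta-u_n)$, the function $r_{n+1}$ is positive.

As $r_n\le4^{1-n}$, the $y_n$ converge uniformly on $W=\bigcap_nW_n$ to a bounded continuous map $y$. Moreover,
$$\|y-y_n\|\le\tfrac43r_{n+1}\le\tfrac13\|y_n-h_n\|.$$
Hence $y(K)\ne h_n(K)$ for all $n$ and all $K\in W$. The $h_n$ exhaust all tuples from $\mathscr G$, so for each such $K$, some real coordinate of $y(K)$ lies outside $\{g(K):g\in\mathscr G\}$. By Lemma 2.3, there are $6k$ selections, one of which is continuous at any given point of $W$.

Every other $K$ lies in some $W_{n-1}\setminus W_n$, and therefore in one of the countably many sets
$$\{K\in W_{n-1}:u_n(K)_j\in K\},\qquad n\ge1,\ j\le2k.$$
Lemma 2.2 provides a selection continuous at all points of each of these sets. ∎

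**Corollary 4.2.** *Suppose there is $k$ such that, for every $\varepsilon>0$, some continuous $f:X\to\mathbb R$ has each fiber covered by $k$ open balls of radius $\varepsilon$. Then $X$ has a countable sufficient family. In particular, this holds for $C\times I$ and for all chainable and circle-like continua.*

*Proof.* By compactness, there is $h>0$ such that the preimage of each interval $J_l=((l-1)h,(l+1)h)$, $l\in\mathbb Z$, is covered by $k$ open $\varepsilon$-balls. Call their centers $x_{l,1},\dots,x_{l,k}$.

For each parity and each $j\le k$, define a selection as follows. If $\min f(K)\in J_l$ for an $l$ of that parity, which is then unique, select a point nearest to $x_{l,j}$. Otherwise select arbitrarily. Every $K$ satisfies $\min f(K)\in J_l$ and $d(x_{l,j},K)<\varepsilon$ for some $l,j$. Both conditions are open, so the corresponding selection has oscillation at most $2\varepsilon$ at $K$. Thus $e_{2k}(X)=0$.

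Chainable and circle-like continua map to an arc or a circle with arbitrarily small fibers [9], so $k=2$ works for them. For $C\times I$, split $C$ into small clopen pieces $C_j$ and put $f(c,t)=2j+t$ on $C_j\times I$. ∎

On many of these spaces, the criterion of [11] cannot supply such a list.

**Theorem 4.3.** *Suppose $X$ contains uncountably many pairwise disjoint non-degenerate continua. For any continuous functions $f_1,f_2,\dots$ on $X$, there is $K\in\mathscr K(X)$ such that every $M_{f_i}(K)$ is uncountable.*

*Proof.* Uncountably many of the continua have diameter at least some $\varepsilon>0$. After discarding countably many, these form a subset of $\mathscr K(X)$ without isolated points. Any two have neighborhoods in $\mathscr K(X)$ such that every set in one is disjoint from every set in the other. The usual binary construction therefore gives a Cantor set $\mathscr B\subset\mathscr K(X)$ of pairwise disjoint non-degenerate continua.

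We work in the compact space $Y=\bigcup\mathscr B$. Every non-empty open subset of $Y$ meets uncountably many members of $\mathscr B$. In particular, it is uncountable, and each member is nowhere dense.

*Claim.* If $V\subseteq Y$ is non-empty and open, and a continuous $f$ is constant on no non-empty open subset of $V$, then $V\cap f^{-1}(c)$ is uncountable for uncountably many $c$.

Call a member of $\mathscr B$ active if it contains a continuum in $V$ on which $f$ is not constant. If uncountably many are active, one interval with rational endpoints lies in the images of uncountably many disjoint continua in $V$, and the claim follows. Otherwise the points of $V$ on inactive members form a residual subset $V'$ of $V$. The level sets of $f$ are nowhere dense in $V$, so $f(V')$ is uncountable by Baire's theorem. Each point of a non-degenerate continuum lies in arbitrarily small non-degenerate subcontinua [9]. Thus each point of $V'$ lies in a non-degenerate continuum in $V$ on which $f$ is constant. This proves the claim.

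We now construct open sets $Y=O_0\supseteq O_1\supseteq\cdots$, with closures $R_i$, and non-atomic probability measures $\mu_i$ on $M_{f_i}(R_i)$, such that
$$\mu_j(R_i)>\tfrac12,\qquad j\le i.$$
Recall that every uncountable compact metric space carries a non-atomic probability measure.

If $M_{f_i}(R_{i-1})$ is uncountable, take $O_i=O_{i-1}$. Otherwise that set is null for all earlier measures, so there is $b>\min f_i(R_{i-1})$ with
$$\mu_j(R_{i-1}\cap\{f_i\ge b\})>\tfrac12,\qquad j<i.$$
Let $V=O_{i-1}\cap\{f_i<b\}$. If $f_i$ is constant on a non-empty open subset of $V$, let $c$ be that constant. If not, use the claim to choose $c$ such that $V\cap f_i^{-1}(c)$ is uncountable and $c$ is not a local maximum value of $f_i|_Y$. This is possible because each local maximum value is the maximum over a member of a countable base.

Let $O_i$ be the interior of $O_{i-1}\cap\{f_i\ge c\}$. In both cases $R_i\cap f_i^{-1}(c)$ is uncountable. Since $c<b$, the set $R_i$ contains $R_{i-1}\cap\{f_i\ge b\}$. This completes the induction.

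The set $K=\bigcap_iR_i$ satisfies $\mu_j(K)\ge1/2$ for all $j$. Hence $K\cap M_{f_j}(R_j)$ is uncountable, and it equals $M_{f_j}(K)$. ∎

**Example 4.4.** Let $X$ be $C\times I$, the pseudo-arc, or a solenoid. Corollary 4.2 gives a countable sufficient family. Theorem 4.3 also applies, in the last two cases because a non-degenerate indecomposable continuum has uncountably many disjoint composants [9]. In particular, for any compatible metric and any countable set of reference points, some $K$ has uncountably many nearest points to each of them.

**Example 4.5.** Suppose $X\setminus P$ is zero-dimensional for some countable $P$, as is the case for finite graphs. The selection $s_p$ is continuous at every $K$ containing $p$, so the $s_p$ with $p\in P$ handle all sets meeting $P$. For the remaining sets, embed $X\setminus P$ in $\mathbb R$, select the least point, and apply Lemma 2.2. Together with Theorem 3.3, this shows that a compact polyhedron has a countable sufficient family if and only if its dimension is at most one.

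*Remark.* We do not have a complete classification of one-dimensional compacta. Example 3.5 and Corollary 4.2 show that having a countable sufficient family is not preserved by the union of two closed sets.

## 5. Applications

Throughout this section, $X=[0,1]^{m+1}$ with the Euclidean metric, where $m\ge1$.

### 5.1. Choosing Reference Points

Suppose the $i$th selection is only required to settle within a tolerance $\delta_i$. Whether some member of a list can always succeed is governed by the $\ell^m$ norm of the tolerances. Here nearest-point selections are optimal among all selections, up to an absolute factor, and their reference points can all be placed on one face.

**Theorem 5.1.** *Let $\delta_i\ge0$ and $S=(\sum_i\delta_i^m)^{1/m}\in[0,\infty]$.*

(i) *If $S\le\sqrt m/17$, then for any selections $s_i$ there is a continuum $K$ with $\omega(s_i,K)\ge\delta_i$ for all $i$.*

(ii) *If $S>2\sqrt m$, there are finitely many points $p_1,\dots,p_N$ on one face of $X$ such that every $K$ satisfies $\omega(s_{p_i},K)\le\operatorname{diam}M_{p_i}(K)<\delta_i$ for some $i$.*

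*In particular, for all $m,N\ge1$,*
$$\frac{\sqrt m}{17}\,N^{-1/m}\le e_N([0,1]^{m+1})\le2\sqrt m\,N^{-1/m}.$$

*Proof.* (i) The volume $v_m$ of the unit ball of $\mathbb R^m$ is at most $(2\pi e/m)^{m/2}$. Since $\sqrt{2\pi e}<17/4$,
$$v_m\sum_i\delta_i^m<4^{-m}\le\frac1{2(m+1)}.$$
Fix $N$ and $\eta$. Let $\Gamma$ be the grid graph on the centers of the $n^{m+1}$ subcubes of side $1/n\le\eta$. Given $t$, consider the open balls with centers $t_i$ and radii $\delta_i$. In each coordinate direction, the fraction of grid lines meeting a ball is at most
$$v_m\sum_{i\le N}(\delta_i+\sqrt m/n)^m.$$
For large $n$, independent of $t$, this is less than $1/(2(m+1))$.

Join two independent uniformly random vertices by changing one coordinate at a time. Each of the $m+1$ lines used is uniformly distributed among the lines in its direction. With probability greater than $1/2$, all of them miss the balls.

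Delete the vertices inside the balls, and let $\alpha_j$ be the fractions of all vertices lying in the resulting components. We have shown that $\sum_j\alpha_j^2>1/2$, so some $\alpha_j>1/2$. Take that component as $\Gamma_t$. Any two such components intersect, and Lemma 3.2 applies.

(ii) Ignore the indices with $\delta_i=0$. Let $\ell_i$ be the integer power of $2$ with
$$\delta_i/(2\sqrt m)\le\ell_i<\delta_i/\sqrt m.$$
Then $\sum_{i\le N}\ell_i^m\ge1$ for some $N$. The face $\{0\}\times[0,1]^m$ can be covered by $m$-dimensional cubes of sides $\ell_i$, $i\le N$, with centers $p_i=(0,c_i)$ in the face. This is clear if some $\ell_i\ge1$. Otherwise, place them in decreasing order of size as non-overlapping dyadic subcubes until the face is full.

Given $K$, let $(r,y)\in K$ have the least first coordinate. For some $i$,
$$|y-c_i|\le h:=\ell_i\sqrt m/2<\delta_i/2.$$
Any $(r',y')\in M_{p_i}(K)$ has $r'\ge r\ge0$, and hence
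$$(r'-r)^2+|y'-c_i|^2\le r'^2+|y'-c_i|^2-r^2\le h^2.$$
So $\operatorname{diam}M_{p_i}(K)\le2h<\delta_i$. This diameter bounds $\omega(s_{p_i},K)$, since limits of nearest points are nearest points [11, Lemma 3.1].

The bounds on $e_N$ follow by taking $N$ equal tolerances and the rest zero. ∎

### 5.2. Grid Approximation

Consider maximizing $f$ over $X$ by the method of [11, Section 4.3]. Let $K^*$ be the set of maximizers on $X$, and let $K_n^*$ be the set of maximizers on the grid $X_n=X\cap n^{-1}\mathbb Z^{m+1}$. The obstruction of Section 3 already occurs for these algorithms.

**Theorem 5.2.** *For any selections $s_1,s_2,\dots$, there is a $C^\infty$ function $f$ on $\mathbb R^{m+1}$ such that $K^*$ is connected and $K_n^*\to K^*$, but $\{s_i(K_n^*)\}_n$ diverges for every $i$.*

*Proof.* Let $H_n$ be the set of points of $X_n$ whose coordinates have least common denominator $n$. Thus $H_n\cap X_l=\emptyset$ for $l<n$. By inclusion–exclusion, an interval of length $\varepsilon n$ contains at least $\varepsilon\phi(n)-2^{\nu(n)}$ integers prime to $n$, where $\phi$ is Euler's function and $\nu(n)$ counts distinct prime factors. This is positive for large $n$, so $\eta_n:=D(H_n,X)\to0$. Put
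$$R_n(L)=\{x\in H_n:d(x,L)\le\eta_n\}.$$
Then $D(R_n(L),L)\le\eta_n$.

Apply Lemma 2.1 to $s_{i,n}=s_i\circ R_n$, obtaining selections $\sigma_i$. By Theorem 3.3, there is a continuum $K$ at which all the $\sigma_i$, and all the $s_p$ with $p\in X$ rational, are discontinuous. In particular, $K$ contains no rational point. Take $L_n\to K$ as in Lemma 2.1 and let $A_n=R_n(L_n)$. Then $A_n\to K$, and $s_i(A_n)$ diverges for every $i$. It remains to realize $A_n$ as $K_n^*$.

The sets $A_n$ are finite and pairwise disjoint, and their union $A$ accumulates only on $K$. In $\Omega=\mathbb R^{m+1}\setminus K$, choose a locally finite family of disjoint closed balls $B_x$ centered at the points $x\in A$, such that
$$B_x\cap X_l\subseteq\{x\}\qquad\text{whenever }x\in A_n,\ l\le n.$$
Let $\beta_x$ be smooth and supported in $B_x$, with $0\le\beta_x\le1$ and $\beta_x(x)=1$. Let $\{\chi_l\}$ be a locally finite smooth partition of unity on $\Omega$ with compact supports.

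For $\theta_x\in[0,1)$, the $C^l$ norm of $\chi_l(1-\sum_x\theta_x\beta_x)$ has a bound $b_l\ge1$ independent of the $\theta_x$. Hence, with $g_0=\sum_l2^{-l}b_l^{-1}\chi_l$, the function
$$g=g_0\Bigl(1-\sum_x\theta_x\beta_x\Bigr)$$
is smooth on $\mathbb R^{m+1}$, positive on $\Omega$, and zero on $K$, for every choice of the $\theta_x$.

Choose them by induction on $n$. Take $\varepsilon_n>0$ smaller than the minimum of $g_0$ on $X_n$, and smaller than the minimum of $g$ on the finitely many balls already treated. For $x\in A_n$, put $\theta_x=1-\varepsilon_n/g_0(x)$, so that $g(x)=\varepsilon_n$.

A point of $X_n\setminus A_n$ lies either in none of the balls or in one treated before stage $n$. In both cases $g>\varepsilon_n$ there. Thus $f=-g$ has $K^*=K$ and $K_n^*=A_n$ for all $n$. ∎

*Remarks.* (1) Grid solutions are known to diverge in simple mixed-integer examples [2], in which the optimal sets themselves fail to converge. In Theorem 5.2 the optimal sets converge and the feasible region is a cube.

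(2) Corollary 4.6 of [11] asserts that, on a convex feasible region, the grid solutions nearest to any point $p$ converge. Read for arbitrary continuous objectives, it requires a further hypothesis, such as uniqueness of the optimum. By Theorem 5.2, its conclusion can fail simultaneously for all rational $p$, even with a smooth objective and convergent optimal sets.
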